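# Sharp residual rates and critical logarithms for an inertial viscosity algorithm for split variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case last-iterate rates of the constant-stepsize form of the inertial viscosity algorithm of Alakoya, Jolaoso and Mewomo in Hilbert spaces. We assume a nonexpansive fixed point constraint, a self-adjoint strongly positive operator, viscosity weights $c/(n+n_0)$, slowly varying averaging weights, and inertial terms bounded by the square of the viscosity weight (the cube in one case). The rates depend on an anchoring strength $a$ and on the ratio $\kappa\in(0,1)$ of the scaled contraction constant to the positivity constant. There are two critical cases. At $a=1/2$ the constraint residual has exact order $n^{-1/2}(\log n)^{1/2+\arcsin(\kappa)/\pi}$, and at $a=1$ the fixed point residual has exact order $n^{-1}(\log n)^{\arcsin(\kappa)/\pi}$. All other orders are explicit powers of $n$. The lower bounds use affine data and also hold for the original self-adaptive stepsize. We deduce sharp rates for the Marino–Xu iteration at $a=1$ and for the algorithm of Byrne, Censor, Gibali and Reich.

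*2020 Mathematics Subject Classification.* Primary: 47J25; Secondary: 47H05, 47H09, 65J15.

*Key words and phrases.* Split variational inclusion, viscosity approximation, inertia, last iterate, lower bounds.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_i$ a maximal monotone operator on $H_i$. Moudafi's Split Variational Inclusion Problem (SVIP) [12], combined with a fixed point constraint for $S:H_1\to H_1$, asks for a point of
$$\mathcal F=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2Ax,\ \ Sx=x\}.$$
Fix $\lambda>0$ and write $J_i=(I+\lambda B_i)^{-1}$. For $S=I$, Byrne et al. [5] studied the iteration
$$x_{n+1}=J_1\big(x_n-\tau A^*(I-J_2)Ax_n\big).\tag{1}$$

Strong convergence is usually obtained by adding a viscosity term [11]. Marino and Xu [10] did this for a nonexpansive mapping $T$ through
$$x_{n+1}=\alpha_n\beta f(x_n)+(I-\alpha_nG)Tx_n,\tag{2}$$
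where $f$ is a $k$-contraction, $G$ is strongly positive with constant $\mu$, and $\beta k<\mu$. Wangkeeree et al. [17] combined (1) and (2).

Alakoya, Jolaoso and Mewomo [1] added inertia, averaging and the stepsize of Tang [16]:
$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\\ u_n&=J_1\big(w_n-\tau_nA^*(I-J_2)Aw_n\big),\\ x_{n+1}&=\alpha_n\beta f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nG\big)Su_n,\end{aligned}\tag{3}$$
$$\tau_n=\frac{\rho_n\|(I-J_2)Aw_n\|^2/2}{\|A^*(I-J_2)Aw_n\|^2+\|(I-J_1)w_n\|^2},\qquad 0<\rho_n<4,\tag{4}$$
with $\tau_n=0$ if the denominator vanishes. Their theorem gives strong convergence without a rate. We ask how far it can be made quantitative.

For quasi-nonexpansive $S$ there is no uniform rate (Example 5.2), so we take $S$ nonexpansive. We consider the *constraint residual*
$$\operatorname{Res}(x)=\|x-J_1x\|+\|Ax-J_2Ax\|+\|x-Sx\|$$
and the *fixed point residual* $\|x-Tx\|$, where $T=SJ_1(I-\tau A^*(I-J_2)A)$. For $\alpha_n=c/(n+n_0)$, the relevant parameters are
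$$a=c(\mu-\beta k),\qquad d=\frac1\pi\arcsin\frac{\beta k}{\mu}.$$

The closest earlier results concern the fixed point residual. Sabach and Shtern [13] proved the rate $O(1/n)$ for viscosity iteration with $a=2$; see [6, 8] for further developments. Their recursion gives $O(n^{-\min\{a,1\}})$ for $a\ne1$ and $O(n^{-1}\log n)$ for $a=1$. For constant $f$, Lieder [9] obtained a sharp $O(1/n)$ bound at $a=1$, and Suh, Park and Ryu [14] obtained $O(n^{-\min\{a,1\}})$ for every $a>0$. The standard passage to the constraint residual loses a square root. At $a=1/2$, a value used in the experiments of [1], it gives only $O(n^{-1/4})$.

In this paper we show that, for a constant stepsize and under Conditions A and B of Section 3, the exact worst-case orders of the constraint residual and the fixed point residual are, respectively,
$$\mathcal R_n=\begin{cases}n^{-1/4-a/2},&0\le a<\frac12,\\ n^{-1/2}(\log n)^{1/2+d},&a=\frac12,\\ n^{-1/2},&a>\frac12,\end{cases}\qquad \mathcal D_n=\begin{cases}n^{-(1+a)/2},&0\le a<1,\\ n^{-1}(\log n)^{d},&a=1,\\ n^{-1},&a>1.\end{cases}\tag{5}$$
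If $f$ is required to be a gradient, the exact orders are (5) with $d=0$. Thus the critical rates distinguish selection by minimization from selection by a general variational inequality.

The lower bounds also hold for the self-adaptive rule (4) with constant $\rho_n$. The upper bounds cover that rule when $\rho_n$ is constant, $B_1=0$ and $AA^*=I$, since it then acts as a constant stepsize. We do not claim them for (4) in general.

Several ingredients are classical. Comparison with a regularization path goes back to Browder's curve [4]; see also [6]. Lemma 2.2 is a multiplier argument in the spirit of Zames and Falb [18]. The examples use the defect operator of a contraction [15], a Toeplitz operator with a jump symbol [3], and the link between averaged shifts and Bernoulli sums, as in [7].

## 2. Preliminaries

Fix $0<\mu\le1$, $0<k<1$ and $0<\beta<\mu/k$, and put $\nu=\mu-\beta k$. Then $0<d<1/2$. Throughout, $G$ is self-adjoint with $\mu I\le G\le I$, and $f$ is $k$-Lipschitz. Hence
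$$V=G-\beta f$$
is $\nu$-strongly monotone and $2$-Lipschitz. The constants denoted by $C$ or implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed scalar parameters and the sequences $\{\alpha_n\},\{\beta_n\}$. They do not depend on the spaces, the operators or $n$.

We use two facts from [2]. An everywhere defined mapping is the resolvent of a maximal monotone operator if and only if it is firmly nonexpansive. A Lipschitz, strongly monotone mapping has exactly one zero.

For $0<\vartheta<1$ and $|z|\le1$, the binomial series reads
$$(1-z)^\vartheta=1-\sum_{h\ge1}\omega_hz^h,\qquad \omega_h>0,\quad \sum_{h\ge1}\omega_h=1,\quad \sum_{h>i}\omega_h\lesssim(i+1)^{-\vartheta}.\tag{6}$$

**Lemma 2.1.** *Let $\alpha_s=c/(s+n_0)\in[0,1)$ and $a=c\nu$. Then $\prod_{s=m}^{n-1}(1-\nu\alpha_s)\asymp(m/n)^a$ for $1\le m\le n$. If nonnegative numbers satisfy $\xi_{s+1}\le(1-\nu\alpha_s)\xi_s+b_s$ for $m\le s<n$, then for every $a'\in[0,a]$,*
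$$\xi_n\lesssim(m/n)^{a'}\xi_m+\sum_{s=m}^{n-1}(s/n)^{a'}b_s.$$

*Proof.* Use $\log(1-\nu\alpha_s)=-a/s+O(s^{-2})$ and iterate the inequality. ∎

**Lemma 2.2.** *Suppose that $\|Vp\|\le1$, that $\|y_i-p\|\le1/\nu$ for $0\le i\le K$, and that $\langle Vy_i,y_j-y_i\rangle\ge0$ whenever $i<j$. Then*
$$\sum_{i=0}^{K-1}\langle Vy_i,y_{i+1}-y_i\rangle\lesssim(K+1)^{2d}.$$
*If $f$ is a gradient, the sum is $O(1)$.*

*Proof.* Put $\vartheta=1-2d$, so that $\mu\cos(\pi\vartheta/2)=\beta k$. Set $y_i=p$ for all other $i\in\mathbb Z$, and let $u_i=y_i-p$ and $\phi_i=f(y_i)-f(p)$. Using Fourier series in the complexified space, define
$$[u]^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{\mathrm i\xi}|^\vartheta\|\hat u(\xi)\|^2\,d\xi .$$
Apply (6) with exponent $\vartheta/2$ and $z=\cos\xi$. It shows that $|1-e^{\mathrm i\xi}|^\vartheta$ is a nonnegative combination of the functions $1-\cos^h\xi$, and hence of the functions $1-\cos l\xi$. So $[u]^2$ is a nonnegative combination of the sums $\sum_i\|u_{i+l}-u_i\|^2$. Therefore $[\phi]\le k[u]$.

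Let $(Du)_i=\sum_h\omega_h(u_i-u_{i+h})$, with $\omega_h$ as in (6). The Fourier multiplier $(1-e^{\mathrm i\xi})^\vartheta$ of $D$ has argument in $[-\pi\vartheta/2,\pi\vartheta/2]$. Since $G$ is self-adjoint, Parseval's identity gives
$$\sum_i\langle Gu_i,(Du)_i\rangle\ge\beta k[u]^2,\qquad \Big|\sum_i\langle\phi_i,(Du)_i\rangle\Big|\le[\phi][u]\le k[u]^2.$$
Also $\sum_i(Du)_i=0$ and $Vy_i=Vp+Gu_i-\beta\phi_i$. Consequently
$$\sum_{i\in\mathbb Z}\sum_{h\ge1}\omega_h\langle Vy_i,y_{i+h}-y_i\rangle\le0.$$
Terms with both indices in $[0,K]$ are nonnegative, and terms with neither index there vanish. The remaining inner products are bounded and have total weight $2\sum_{i=0}^K\sum_{h>i}\omega_h\lesssim(K+1)^{2d}$. Keeping the interior terms with $h=1$ proves the estimate.

If $f$ is a gradient, then $V=\nabla\Psi$ with $\Psi$ convex. The sum is then at most $\Psi(y_K)-\Psi(y_0)\lesssim1$. ∎

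**Lemma 2.3.** *There is a linear operator $V_0$ on $Y=\ell^2(\{1,2,\dots\})$ with $\|V_0-\mu I\|\le\beta k$ and the following property. For every $K\ge1$ there are $\bar u,y^1,\dots,y^K\in Y$ such that:*

1. *$\|y^1\|+\|\bar u\|\lesssim K^{1/2-d}$, and $\|y^j-y^{j+1}\|\le2$ for $j<K$;*
2. *$y^j(i)=0$ for $i<j$, $y^j(j)=1$, and $\|y^j\|_\infty\le2$;*
3. *$g^j=\bar u-V_0y^j$ satisfies $g^j(i)=0$ for $i\ge j$, and $\|g^j\|_\infty\le2$.*

*With $d$ replaced by $0$, the same holds for $V_0=\nu I$.*

*Proof.* Let $L$ and $P$ be the Toeplitz operators with symbols $(1-z)^d$ and $\chi(z)=(1-\bar z)^d/(1-z)^d$ on the unit circle. Both have real matrices. The matrix of $L$ is lower triangular with unit diagonal, and its coefficients have absolute sum $2$ by (6). Since the symbol of $L$ is analytic, $PL=L^*$.

We have $|\chi|=1$ and $|\arg\chi|\le\pi d$, so $|\cos(\pi d)\chi-1|\le\sin(\pi d)=\beta k/\mu$. Thus $V_0=\mu\cos(\pi d)P$ satisfies the norm bound. Put
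$$y^j=L\mathbf 1_{[j,K]},\qquad \bar u=\mu\cos(\pi d)L^*\mathbf 1_{[1,K]}.$$
Then $g^j=\mu\cos(\pi d)L^*\mathbf 1_{[1,j-1]}$. This gives items 2 and 3 and the bound on $y^j-y^{j+1}$. By Parseval's identity,
$$\|y^1\|^2+\|\bar u\|^2\lesssim\int_0^\pi\xi^{2d}\min\{K^2,\xi^{-2}\}\,d\xi\lesssim K^{1-2d}.$$
For the last assertion take $y^j=\mathbf 1_{[j,K]}$ and $\bar u=\nu\mathbf 1_{[1,K]}$. ∎

## 3. Main result

We work under the following conditions. The normalization of $A$ can be arranged by rescaling $A$ and $B_2$.

**Condition A.**

- (A1) $\|A\|\le1$, $B_1$ and $B_2$ are maximal monotone, and $S$ is nonexpansive.
- (A2) $G$ and $f$ are as in Section 2.
- (A3) $R>0$, and some $p\in\mathcal F$ satisfies $\|x_1-p\|+\|Vp\|\le R$.

**Condition B.**

- (B1) $0<\tau<2$.
- (B2) $\alpha_n=c/(n+n_0)$ with $c,n_0\ge0$. We put $a=c\nu$.
- (B3) $\beta_n\ge0$, $\alpha_n+\beta_n<1$, $\beta_{n+1}-\beta_n=O(n^{-2})$, and $b=\lim\beta_n<1$. If $b=0$, we require $S=I$.
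- (B4) $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|\le R\alpha_n^2$. When $a=1$, the bound is $R\alpha_n^3$ instead.

**Algorithm 3.1.** Given $x_0,x_1\in H_1$, generate $x_{n+1}$ for $n\ge1$ by (3) with $\tau_n=\tau$.

### 3.1. Upper bounds

By scaling, we take $R=1$ in the proofs of this subsection. Put $N=I-T$, which is monotone, and define
$$\Phi_nx=\alpha_n\beta f(x)+\beta_nx+\big((1-\beta_n)I-\alpha_nG\big)Tx.$$
Then $x_{n+1}=\Phi_nx_n+e_n$ with $\|e_n\|\le\theta_n\|x_n-x_{n-1}\|$, and
$$\Phi_nx-x=-(1-\beta_n)Nx-\alpha_n(Vx-GNx),\tag{7}$$
$$(\Phi_n-\Phi_{n-1})x=(\alpha_{n-1}-\alpha_n)(Vx-GNx)+(\beta_n-\beta_{n-1})Nx.\tag{8}$$
Let $r=(r_1,r_2)$, where $r_2(x)=(I-J_2)Ax$ and $r_1(x)=(I-J_1)(x-\tau A^*r_2(x))$. Note that $r(p)=0$ and $Np=0$.

**Lemma 3.2.** *There is a constant $c_0>0$ such that, for all $x,y\in H_1$:*

1. *$\|r(x)-r(y)\|^2\lesssim\|x-y\|\,\|Nx-Ny\|$ and $\operatorname{Res}(x)\lesssim\|r(x)\|+\|Nx\|$;*
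2. *$\|\Phi_nx-\Phi_ny\|\le(1-\nu\alpha_n)\|x-y\|$;*
3. *$\|\Phi_nx-\Phi_ny\|^2\le(1+C/n)\|x-y\|^2-c_0\|Nx-Ny\|^2$.*

*Proof.* Firm nonexpansiveness of $J_1$ and $I-J_2$ gives
$$\|Tx-Ty\|^2\le\|x-y\|^2-\tau(2-\tau)\|r_2(x)-r_2(y)\|^2-\|r_1(x)-r_1(y)\|^2.\tag{9}$$
Since $\|x-y\|^2-\|Tx-Ty\|^2\le2\langle Nx-Ny,x-y\rangle$, the first estimate follows. The second follows from
$$\|x-J_1x\|\le\|r_1(x)\|+\tau\|r_2(x)\|,\qquad\|Sx-Tx\|\le\|r_1(x)\|+\tau\|r_2(x)\|.$$

Item 2 holds because $\|(1-\beta_n)I-\alpha_nG\|\le1-\beta_n-\alpha_n\mu$.

For item 3, the mapping $\Phi_n$ differs from $bI+(1-b)T$ by an $O(1/n)$-Lipschitz mapping, so it suffices to treat the latter. If $b>0$, the identity for the squared norm of a convex combination gives $c_0=b(1-b)$. If $b=0$, then $S=I$ and $N=r_1+\tau A^*r_2$, so (9) applies. ∎

We compare $\{x_n\}$ with orbits restarted at dyadic times. For $c>0$, let $c'=c/(1-b)$ and define $z_m$ by
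$$Nz_m+\frac{c'}mVz_m=0.\tag{10}$$
For $c=0$ put $z_m=p$. Monotonicity gives $\|z_m-p\|\le1/\nu$. Since $\beta_m-b=O(1/m)$, (7) gives $\|\Phi_mz_m-z_m\|\lesssim m^{-2}$. For $m=2^j$, $j\ge0$, define
$$X^j_m=z_m,\qquad X^j_{s+1}=\Phi_sX^j_s,\qquad v^j_s=X^j_{s+1}-X^j_s\qquad(s\ge m).$$
Because $\|\Phi_sx-p\|\le(1-\nu\alpha_s)\|x-p\|+\alpha_s$ and $\sum\|e_s\|\lesssim1$, all the points $x_s$ and $X_s^j$ lie within distance $C$ of $p$.

**Lemma 3.3.** *Fix $a'\in[0,a]$ with $a'<1$. For $s\ge m=2^j$,*
$$\|v_s^j\|\lesssim m^{-1}(m/s)^{a'},\qquad\|x_s-X^j_s\|\lesssim(m/s)^{a'}.\tag{11}$$
*Moreover, $\|Nx_n\|\lesssim n^{-(1+a')/2}$.*

*Proof.* By (8) and Lemma 3.2(2), both $v_s=v_s^j$ and $v_s=x_{s+1}-x_s$ satisfy
$$\|v_s\|\le(1-\nu\alpha_{s-1})\|v_{s-1}\|+Cs^{-2}.\tag{12}$$
The numbers $\|x_s-X_s^j\|$ satisfy the same recursion. As $\|v_m^j\|\lesssim m^{-2}$, Lemma 2.1 gives (11).

Let $n\ge4$, choose $j$ with $\sqrt n/2<2^j\le\sqrt n$, and put $D=n^{-a'/2}$. For $n/2\le s\le n$, (7) and (11) give $\|x_s-X_s^j\|\lesssim D$ and $\|NX_s^j\|\lesssim D/\sqrt n$. By Lemma 3.2(3),
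$$c_0\|Nx_s-NX_s^j\|^2\le\|x_s-X_s^j\|^2-\|x_{s+1}-X_{s+1}^j\|^2+CD^2/n.$$
Summing over this range, we find an $s$ with $\|Nx_s\|\lesssim D/\sqrt n$. By (7) and (12), $\|Nx_n\|\lesssim\|Nx_s\|+1/n$, which completes the proof. ∎

At the critical values we need bounds that reflect how far $z_m$ moves at each scale. We first record a squared form of (12). For $X=X^j$, $v=v^j$ and $s>2^j$, put $h_s=(\Phi_s-\Phi_{s-1})X_s$. Then
$$\|v_s-h_s\|\le(1-\nu\alpha_{s-1})\|v_{s-1}\|.$$
By (7) and (8), $s^2h_s=cVX_s+O(\|v_s\|+1/s)$. Since $\|v_s\|^2\le\|v_s-h_s\|^2+2\langle h_s,v_s\rangle$, we obtain
$$s^2\|v_s\|^2\le(s^2-2as+C)\|v_{s-1}\|^2+2c\langle VX_s,v_s\rangle+C\|v_s\|\big(\|v_s\|+1/s\big).\tag{13}$$

**Lemma 3.4.** *Let $a\ge1/2$. There are numbers $0<\delta_j\lesssim1$ with $\delta_{j+1}\lesssim\delta_j$ and $\sum_{j\le K}\delta_j^2\lesssim(K+1)^{2d}$ such that, for $m=2^j$:*

1. *$\|z_{2m}-z_m\|^2+|\langle Vz_m,z_{2m}-z_m\rangle|\lesssim\delta_j^2$;*
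2. *$\|X_s^j-X_s^{j+1}\|\lesssim\delta_j(m/s)^a$ for $s\ge2m$;*
3. *$\|v_s^j\|\lesssim\delta_j/\sqrt{ms}$ for $s\ge m$.*

*If $f$ is a gradient, $d$ may be replaced by $0$.*

*Proof.* **Step 1: the path.** Put $E(m,s)=\langle Vz_m,z_s-z_m\rangle$. For any $m<s$, (10) and monotonicity of $N$ give $\langle sVz_m-mVz_s,z_s-z_m\rangle\ge0$. Hence
$$E(m,s)\ge\frac{\nu m}{s-m}\|z_s-z_m\|^2.\tag{14}$$
Define
$$\varepsilon_j=E(2^j,2^{j+1})^{1/2},\qquad\delta_j=2^{-j}+\sum_{i\ge j}2^{(j-i)/4}\varepsilon_i.$$
The $\varepsilon_j$ are uniformly bounded, and Lemma 2.2 gives $\sum_{j\le K}\varepsilon_j^2\lesssim(K+1)^{2d}$. The Cauchy–Schwarz inequality transfers this bound to the $\delta_j$. The other stated properties of $\delta_j$ are immediate, and item 1 follows from (14).

Fix $m=2^j$. For $m<s<2m$, (14) and monotonicity of $V$ give
$$\nu\|z_s-z_m\|^2\le E(m,s)+E(s,2m)=\varepsilon_j^2+\langle Vz_s-Vz_m,z_{2m}-z_s\rangle\le\varepsilon_j^2+C\varepsilon_j\|z_s-z_m\|.$$
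Thus $\|z_s-z_m\|\lesssim\varepsilon_j$. The length $L_j=\sum_{s=m}^{2m-1}\|z_{s+1}-z_s\|$ therefore satisfies
$$\nu L_j^2\le\sum_{s=m}^{2m-1}\nu s\|z_{s+1}-z_s\|^2\le\sum_{s=m}^{2m-1}E(s,s+1)\le\varepsilon_j^2+C\varepsilon_jL_j,$$
so $L_j\lesssim\varepsilon_j$.

**Step 2: tracking.** Drop the index $j$ from $X,v,\delta$, and put $\varrho_s=\delta(s/m)^{1/4}\ge1/m$. For $s\ge m$, let $s'$ be the power of two in $[2s,4s)$. By definition of $\delta$, we have $\sum_{m\le2^i<s'}\varepsilon_i\lesssim\varrho_s$. So the path $z_m,\dots,z_{s'}$ has length $O(\varrho_s)$. Splitting $z_{s'}-z_m$ into dyadic increments also gives $E(m,s')\lesssim\varrho_s^2$.

Summing $\|X_{t+1}-z_{t+1}\|\le\|X_t-z_t\|+\|z_{t+1}-z_t\|+Ct^{-2}$, we get
$$\|X_s-z_s\|+\|X_s-z_m\|+\|X_s-z_{s'}\|\lesssim\varrho_s.\tag{15}$$
Taking $s=2m$ and applying Lemmas 3.2(2) and 2.1 proves item 2.

**Step 3: velocity.** By (11), $\Lambda=\sup_{s\ge m}\sqrt{ms}\,\|v_s\|$ is finite and $\|v_s\|\lesssim1/m$. By (7),
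$$NX_s=-\frac{c'}sVX_s+O(\|v_s\|+s^{-2}).$$
Insert this and (10) into $\langle NX_s-Nz_{s'},X_s-z_{s'}\rangle\ge0$. Monotonicity of $V$ and (15) yield
$$\Big(\frac{c'}s-\frac{c'}{s'}\Big)\langle Vz_{s'},X_s-z_{s'}\rangle\le C(\|v_s\|+s^{-2})\varrho_s.$$
Hence $\psi_s=\langle Vz_m,X_s-z_m\rangle$ satisfies the one-sided bound
$$\begin{aligned}\psi_s&=\langle Vz_{s'},X_s-z_{s'}\rangle+\langle Vz_m-Vz_{s'},X_s-z_{s'}\rangle+E(m,s')\\&\le C\big(s\|v_s\|\varrho_s+\varrho_s^2\big)\le C(\Lambda\delta+\delta^2)(s/m)^{3/4}.\end{aligned}\tag{16}$$
Since $2a\ge1$, (13) and (15) give, for $s>m$,
$$s\|v_s\|^2\le(s-1)\|v_{s-1}\|^2+\frac{2c}s(\psi_{s+1}-\psi_s)+\frac{C\varrho_s}s(\|v_s\|+\|v_{s-1}\|).$$
Sum over $m<s\le n$. The last terms contribute $O(\Lambda\delta/m)$, and $m\|v_m\|^2\lesssim\delta^2/m$. Using (16) and $|\psi_{m+1}|\lesssim m^{-2}\le\delta^2$, we also have
$$\sum_{s=m+1}^n\frac{\psi_{s+1}-\psi_s}s=\frac{\psi_{n+1}}n-\frac{\psi_{m+1}}{m+1}+\sum_{s=m+2}^n\frac{\psi_s}{s(s-1)}\le\frac{C(\Lambda\delta+\delta^2)}m.$$
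Thus $\Lambda^2\lesssim\Lambda\delta+\delta^2$, which proves item 3. ∎

**Theorem 3.5.** *Under Conditions A and B, Algorithm 3.1 satisfies*
$$\operatorname{Res}(x_n)\lesssim R\,\mathcal R_n,\qquad\|x_n-Tx_n\|\lesssim R\,\mathcal D_n\qquad(n\ge4).$$
*If $f$ is a gradient, both bounds hold with $d=0$.*

*Proof.* Choose $K$ with $2^K\le n<2^{K+1}$.

**The fixed point residual.** For $a<1$ use Lemma 3.3. For $a>1$ use (12), Lemma 2.1 and (7).

Let $a=1$. By (B4) and Lemma 2.1, $\|x_n-X_n^0\|\lesssim1/n$, so it suffices to bound $v_n^0$. Put
$$I_j=\sum_{s=2^j}^n\langle VX_s^j,v_s^j\rangle.$$
By (11) with $a'=3/4$, we have $\sum_s\|v_s^0\|^2\lesssim1$. Summing (13) therefore gives $n^2\|v_n^0\|^2\le2cI_0+C$.

Let $j<K$, $m=2^j$ and $\Delta_s=X_s^j-X_s^{j+1}$. After summation by parts, the terms of $I_j-I_{j+1}$ with $s\ge2m$ add up to
$$\sum_{s=2m}^n\Big(\langle VX_s^j-VX_s^{j+1},v_s^j\rangle-\langle VX_{s+1}^{j+1}-VX_s^{j+1},\Delta_{s+1}\rangle\Big)+\langle VX_{n+1}^{j+1},\Delta_{n+1}\rangle-\langle Vz_{2m},\Delta_{2m}\rangle.$$
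By Lemma 3.4, each summand is $O(\delta_j^2m^{1/2}s^{-3/2})$. So this expression equals
$$-\langle Vz_{2m},X_{2m}^j-z_{2m}\rangle+O(\delta_j^2+m/n).$$
For $m\le s<2m$ we have $\|X_s^j-z_{2m}\|\lesssim\delta_j$ and $\|v_s^j\|\lesssim\delta_j/m$. These terms of $I_j$ therefore add up to $\langle Vz_{2m},X_{2m}^j-z_m\rangle+O(\delta_j^2)$. By Lemma 3.4(1),
$$I_j-I_{j+1}=\langle Vz_{2m},z_{2m}-z_m\rangle+O(\delta_j^2+m/n)=O(\delta_j^2+m/n).$$
Since $|I_K|\lesssim1$, we obtain $|I_0|\lesssim K^{2d}$. Hence $\|v_n^0\|\lesssim K^d/n$.

**The constraint residual.** Since $\mathcal D_n\lesssim\mathcal R_n$, it suffices to bound $r(x_n)$. Lemma 3.2(1) and (7) give
$$\|r(x)-r(y)\|^2\lesssim\|x-y\|\big(\|\Phi_nx-x\|+\|\Phi_ny-y\|+\|x-y\|/n\big).\tag{17}$$
Take $a'=\min\{a,3/4\}$ and choose $j_0$ with $\sqrt n/2<2^{j_0}\le\sqrt n$. We pass from $x_n$ to $p$ through $X_n^{j_0},\dots,X_n^K$. By (17) and Lemma 3.3,
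$$\|r(x_n)-r(X_n^{j_0})\|\lesssim n^{-1/4-a'/2},\qquad\|r(X_n^j)-r(X_n^{j+1})\|\lesssim n^{-a'}2^{j(a'-1/2)}.$$
By Lemma 3.2(1), $\|r(X_n^K)\|^2\lesssim\|NX_n^K\|\lesssim1/n$. If $a\ne1/2$, summing the geometric series over $j_0\le j<K$ proves the claim.

If $a=1/2$, (17) and Lemma 3.4 give $\|r(X_n^j)-r(X_n^{j+1})\|\lesssim\delta_j/\sqrt n$. The claim follows because $\sum_{j<K}\delta_j\lesssim K^{1/2+d}$. ∎

### 3.2. Lower bounds

The idea is to let the iterates pass near $y^1,\dots,y^K$ of Lemma 2.3 at geometrically spaced times. Each stage sends a signal along a shift, and the constraint residual adds these signals at time $n$.

We first realize an arbitrary linear contraction as an SVIP. Put $\sigma=\tau/2$.

**Lemma 3.6.** *Let $U$ be a linear operator with $\|U\|\le1$ on a Hilbert space $\mathcal E$. There is an SVIP with $H_1=\mathcal E$, $\|A\|\le 1$, $B_1=0$, $S=I$ and $J_2$ linear, for which*
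$$T=(1-\sigma)I+\sigma U,\qquad4\|(I-J_2)Ax\|^2\ge\|x\|^2-\|Ux\|^2.$$
*For $G=\mu I$, the same iterates and residuals arise from (3)–(4) with $\rho_n=2\tau$, on a problem with $A=I$, $B_1=0$, $\|G\|=1$ and $S$ an orthogonal projection.*

*Proof.* On $H_2=\mathcal E\oplus\mathcal E$, the mapping $W(x,x')=(Ux,(I-U^*U)^{1/2}x)$ is nonexpansive. So $J_2=(I+W)/2$ is a resolvent. Taking $Ax=(x,0)$ gives the first assertion.

For the second, take $H_1=H_2$, $A=I$, $S(x,x')=(x,0)$ and $G=\mu I\oplus I$, and extend $f$ by $(x,x')\mapsto(f(x),0)$. Rule (4) gives $\tau_n=\tau$ whenever $(I-J_2)w_n\ne0$; otherwise its value is irrelevant. Iterates starting in $\mathcal E\oplus\{0\}$ stay there and follow the same recursion. ∎

**The construction.** Fix a large $n$, and put $q=(1-b)\sigma$ and $\bar n=\lfloor qn\rfloor$. An integer $M\ge3/q$ and a constant $C_1\ge1$ will be chosen below, independently of $n$. Let
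$$t_j=t_1M^{2(j-1)},\qquad\gamma_j=\frac1{Mt_j}.$$
We use three choices of $t_1$ and $K$.

- **(I)** $K=1$ and $t_1=\lceil C_1\sqrt n\rceil$. This is used only when $a<1$.
- **(II)** $K=1$ and $t_1=\lfloor qn/4\rfloor$.
- **(III)** $t_1=\lceil n^{2/3}\rceil$, and $K$ is the largest integer with $t_K\le qn/4$. Then $K\asymp\log n$. This is used only when $a\in\{1/2,1\}$.

Let $Z$ consist of the tuples $\zeta=(\zeta^1,\dots,\zeta^K)$ with $\zeta^j\in\ell^2(\{0,1,\dots\})$. Write $\|\cdot\|_2$ for its usual norm and $Q$ for the backward shift in every component. Define
$$\varphi_j=\frac1{t_j}\big(\mathbf 1_{(\bar n-2t_j,\ \bar n-t_j]}-\mathbf 1_{(\bar n+t_j,\ \bar n+2t_j]}\big),\qquad\ell_j(\zeta)=\sum_{i\ge0}\varphi_j(i)\zeta^j(i).$$
For $|\xi|\le\pi$ we have $|\hat\varphi_j(\xi)|\le\min\{3t_j|\xi|,\,2\pi/(t_j|\xi|)\}$. Hence $\sum_j|\hat\varphi_j|^2\le C_0$ for an absolute constant $C_0$.

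Put $\ell=(2C_0)^{-1/2}\sum_j\ell_j$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{i\ge0}\ell(Q^i\zeta)^2\le\frac12\|\zeta\|_2^2$. We may therefore equip $Z$ with the equivalent Hilbert norm
$$\|\zeta\|_Z^2=\|\zeta\|_2^2-\sum_{i\ge1}\ell(Q^i\zeta)^2\ \ge\ \tfrac12\|\zeta\|_2^2.$$

Let $\mathcal E=Y\oplus Z$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_K,0,0,\dots)$. Define
$$U(y,\zeta)=\big((I-\Gamma)y,\tilde\zeta\big),\qquad\tilde\zeta^j(0)=\sqrt{\gamma_j}\,y(j),\quad\tilde\zeta^j(i+1)=\zeta^j(i).$$
Since $Q\tilde\zeta=\zeta$, we have $\|\tilde\zeta\|_Z^2=\sum_j\gamma_jy(j)^2+\|\zeta\|_Z^2-\ell(\zeta)^2$. As $(1-\gamma_j)^2+\gamma_j\le1$, every $x=(y,\zeta)$ satisfies
$$\|x\|^2-\|Ux\|^2\ge\ell(\zeta)^2.\tag{18}$$
In particular, $\|U\|\le1$. Moreover, $\ell_j(\zeta)$ is an average of differences $\zeta^j(i)-\zeta^j(i+3t_j)$. By the Cauchy–Schwarz inequality,
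$$\|x-Ux\|^2\ge\frac12\sum_{j,i}\big(\zeta^j(i+1)-\zeta^j(i)\big)^2\ge\sum_j\frac{\ell_j(\zeta)^2}{6t_j}.\tag{19}$$

Apply Lemma 3.6 to $U$. With the objects of Lemma 2.3, take
$$G=\mu I,\qquad V(y,\zeta)=(V_0y-\bar u,\ \nu\zeta),\qquad f=\beta^{-1}(\mu I-V),\qquad x_0=x_1=(y^1,0).$$
Then $f$ is affine and $k$-Lipschitz. Condition A holds with $p=0$ and
$$R=R_0:=\|y^1\|+\|\bar u\|\lesssim K^{1/2-d}.$$

**Lemma 3.7.** *The constants $M$ and $C_1$ can be chosen so that, in each of (I)–(III), for all large $n$ and all $\{\theta_s\}$ satisfying (B4), the iterate $x_n=(y_n,\zeta_n)$ satisfies*
$$\ell_j(\zeta_n)\gtrsim t_j^{-1/2}(t_j/n)^a\qquad(1\le j\le K).$$

*Proof.* Suppose first that $\theta_s=0$ for all $s$. Put $\eta_s=\sigma(1-\beta_s-\mu\alpha_s)=q+O(1/s)$. Then
$$x_{s+1}=x_s-\alpha_sVx_s-\eta_s(I-U)x_s.$$
In particular,
$$y_{s+1}=y_s-\alpha_s(V_0y_s-\bar u)-\eta_s\Gamma y_s.\tag{20}$$
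The mapping in (20) is $(1-\nu\alpha_s)$-Lipschitz, and $\|y_s\|\lesssim R_0$ for all $s$. In Steps 1 and 2 the implied constants do not depend on $M$ or $C_1$.

**Step 1: the first component.** We claim that, for $M$ large enough,
$$y_s(j)\ge\tfrac12\quad\text{for all }s\in W_j:=[t_j/(2q),\,3t_j/q].\tag{21}$$
Write $s_j=t_j/M$, so that $s_{j+1}=1/\gamma_j$. Lemma 2.3 gives
$$\|\Gamma y^j\|\lesssim1/s_{j+1},\qquad\|\Gamma^{-1}g^j\|\lesssim s_j,$$
where $\Gamma^{-1}$ acts on the coordinates $i<j$. Since $g^1=0$, (20) gives $\|y_s-y^1\|\lesssim s/s_2$. This is $O(1/M)$ on $W_1$.

Let $j\ge2$, so that we are in case (III) and $a\ge1/2$. Put $o_s=(\alpha_s/\eta_s)\Gamma^{-1}g^j$. For $s_j\le s\le s_{j+1}$ we have $\|o_s\|\lesssim s_j/s$. The sequence $y^j+o_s$ satisfies (20) up to the error
$$o_s-o_{s+1}-\alpha_sV_0o_s-\eta_s\Gamma y^j=O\big(s_j/s^2+1/s_{j+1}\big).$$
Let $D_j=\|y_{s_j}-y^j\|$. Lemma 2.1 with $a'=1/2$ gives
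$$\|y_s-y^j\|\lesssim(s_j/s)^{1/2}(D_j+1)+s/s_{j+1}\qquad(s_j\le s\le s_{j+1}).\tag{22}$$
Since $\|y^j-y^{j+1}\|\le2$, we have $D_2\lesssim1$ and $D_{j+1}\le CD_j/M+C$. For $M\ge2C$ the $D_j$ are therefore uniformly bounded. Then (22) is $O(M^{-1/2})$ on $W_j$. As $y^j(j)=1$, a fixed large $M$ gives (21).

**Step 2: the second component.** Put $q_s=\eta_s/(1-\nu\alpha_s)\in(0,1)$, so that $q_s=q+O(1/s)$. At step $s$, the sequence $\zeta^j$ is multiplied by $1-\nu\alpha_s$ and averaged with its forward shift, which has weight $q_s$. It then receives $\eta_s\sqrt{\gamma_j}\,y_s(j)$ at position $0$. Hence
$$\ell_j(\zeta_n)=\sqrt{\gamma_j}\sum_{s=1}^{n-1}\eta_s\pi_s\,y_s(j)\,\mathbb E\varphi_j(\Xi_s).\tag{23}$$
Here $\pi_s=\prod_{s<t<n}(1-\nu\alpha_t)\asymp(s/n)^a$, and $\Xi_s$ is a sum of independent Bernoulli variables with means $q_t$, $s<t<n$.

We have $\mathbb E\Xi_s=\bar n-qs+O(\log n)$. Hoeffding's inequality $\mathbb P(|\Xi_s-\mathbb E\Xi_s|\ge u)\le2e^{-2u^2/n}$ therefore gives
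$$\mathbb P(|\Xi_s-\bar n+qs|\ge u)\lesssim e^{-u^2/n}\qquad(u\ge0).\tag{24}$$

Split $\varphi_j$ into its positive and negative parts. By (21), the positive part contributes nonnegatively to (23) for every $s\in W_j$. If $5t_j/4\le qs\le7t_j/4$ and $t_1/\sqrt n$ is large, (24) shows that $\Xi_s$ lies in its support with probability at least $1/2$. These indices contribute $\gtrsim\sqrt{\gamma_j}(t_j/n)^a$.

It remains to bound the positive part for $s\notin W_j$ and the negative part for all $s$. In either case, reaching the support requires $|\Xi_s-\bar n+qs|\ge(t_j+qs)/4$. Since $t_j\ge\sqrt n$, these contributions have total absolute value
$$\lesssim\frac{R_0\sqrt{\gamma_j}}{t_j}\sum_{s\ge1}(s/n)^ae^{-(t_j+qs)^2/(16n)}\lesssim R_0\,e^{-t_1^2/(16n)}\sqrt{\gamma_j}\,(t_j/n)^a.$$
In case (I), the factor $R_0e^{-t_1^2/(16n)}$ is as small as we wish when $C_1$ is large. In cases (II) and (III) it tends to zero. As $M$ is fixed, this proves the lemma without inertia.

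**Step 3: inertia.** If $a=0$, (B4) makes the inertial term vanish. If $a>0$, Lemmas 3.2(2) and 2.1 show that inertia changes $x_n$ by $O(R_0n^{-\min\{a,1\}})$. This is $o((t_1/n)^a)$ in each of (I)–(III). Since $\|\ell_j\|\lesssim t_j^{-1/2}$, the estimate persists. ∎

**Theorem 3.8.** *Fix parameters satisfying (B1)–(B3), and let $R>0$. For every sufficiently large $n$ there is a problem satisfying Condition A, with $B_1=0$, $S=I$, $J_2$ linear and $f$ affine, on which Algorithm 3.1 satisfies*
$$\|(I-J_2)Ax_n\|\gtrsim R\,\mathcal R_n$$
*for every choice of inertia obeying (B4). There is also such a problem with $\|x_n-Tx_n\|\gtrsim R\,\mathcal D_n$.*

*Both bounds hold for the self-adaptive algorithm (3)–(4) with $\rho_n=2\tau$, on problems with $A=I$, $B_1=0$, $\|G\|=1$ and $S$ an orthogonal projection. With $d$ replaced by $0$, all these statements hold for a gradient $f$ of the form $f(x)=kx+\mathrm{const}$.*

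*Proof.* Lemmas 3.6 and 3.7, together with (18) and (19), give
$$\frac{\|(I-J_2)Ax_n\|}{R_0}\gtrsim\frac{K^{d-1/2}}{n^{a}}\sum_{j=1}^Kt_j^{a-1/2},\qquad\frac{\|x_n-Tx_n\|}{R_0}\gtrsim\frac{K^{d-1/2}}{n^{a}}\Big(\sum_{j=1}^Kt_j^{2a-2}\Big)^{1/2}.$$
In the first estimate use (I), (III) or (II) according as $a<1/2$, $a=1/2$ or $a>1/2$. In the second use (I), (III) or (II) according as $a<1$, $a=1$ or $a>1$. This yields (5). Multiplying $x_0$, $x_1$ and $\bar u$ by $R/R_0$ gives the prescribed $R$.

The self-adaptive statement is the second part of Lemma 3.6. The gradient statement follows by using the last assertion of Lemma 2.3. ∎

**Remark 1.** The examples depend on $n$, but they can be combined. Let $\theta_n=0$ and $0<\epsilon_n\to0$. Choose large increasing $n_i$ with $\epsilon_{n_i}\le4^{-i}$, and form the orthogonal sum of the examples for $n_i$ with $R=2^{-i}$. The iteration acts on each summand separately. This gives a single problem with
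$$\limsup_{n\to\infty}\frac{\operatorname{Res}(x_n)}{\epsilon_n\mathcal R_n}=\infty.$$
The same argument applies to $\mathcal D_n$.

## 4. Applications

### 4.1. The Marino–Xu iteration

**Theorem 4.1.** *Consider (2) with $\alpha_n=1/((\mu-\beta k)(n+n_0))<1$ and $n_0\ge0$. Let $G$ and $f$ range over the class of Section 2, and let $T$ range over all nonexpansive mappings of Hilbert spaces that have a fixed point $p$ with $\|x_1-p\|+\|Vp\|\le R$. Then, for large $n$,*
$$\sup\|x_n-Tx_n\|\asymp R\,\frac{(\log n)^{\arcsin(\beta k/\mu)/\pi}}n.$$
*If $f$ is restricted to gradients, the order is $R/n$.*

*Proof.* Take $B_1=B_2=0$, $S=T$ and $\beta_n=\theta_n=0$, so that $a=1$. The requirement in (B3) that $S=I$ when $b=0$ was used only in Lemma 3.2(3), and through it in the last assertion of Lemma 3.3. Neither enters the bound on the fixed point residual for $a=1$, so that bound applies. For the lower bound use the mapping $(I+U)/2$ from Theorem 3.8 with $\tau=1$. ∎

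For $G=I$ and $\beta=1$, iteration (2) is the usual viscosity method. The $O(1/n)$ rate known at $a=1$ for constant $f$ [9, 14] thus extends to contractions that are gradients. It fails on the class of all $k$-contractions for every $k>0$.

### 4.2. The algorithm of Byrne, Censor, Gibali and Reich

**Theorem 4.2.** *Fix $\tau\in(0,2)$. Over all SVIPs with $\|A\|\le1$ that have a solution within distance $R$ of $x_1$, iteration (1) satisfies $\sup\operatorname{Res}(x_n)\asymp Rn^{-1/4}$ for large $n$. The lower bound is attained with $B_1=0$ and a linear resolvent $J_2$.*

*Proof.* Apply Theorems 3.5 and 3.8 with $c=0$, $\beta_n=0$ and $S=I$. The iteration does not involve $f$, so for the upper bound we may choose $f$ with $Vp=0$. ∎

For split feasibility problems, (1) is a projected gradient method for half the squared distance, and the classical objective bound gives a residual of order $O(n^{-1/2})$. Theorem 4.2 shows that this rate does not extend to general monotone operators.

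## 5. Examples

**Example 5.1.** Examples 5.2 and 5.3 of [1] use $G=I$, $\beta=1$ and $k=1/2$, so $d=1/6$. Their weights satisfy (B2) and (B3). For these weights, the exact worst-case orders of Algorithm 3.1 under Conditions A and B are as follows.

| $\alpha_n$ | $\beta_n$ | $a$ | Constraint residual | Fixed point residual |
|---|---|---|---|---|
| $\frac1{2n}$ | $\frac{2n}{5n+9}$ | $\frac14$ | $n^{-3/8}$ | $n^{-5/8}$ |
| $\frac1{n+1}$ | $\frac{3n}{5n+7}$ | $\frac12$ | $n^{-1/2}(\log n)^{2/3}$ | $n^{-3/4}$ |

For gradient $f$, the exponent $2/3$ becomes $1/2$. Any admissible weights with $c>1$ remove the logarithm from the constraint residual. These orders describe the problem class, not the particular test problems of [1].

**Example 5.2.** Nonexpansiveness of $S$ cannot be weakened to quasi-nonexpansiveness. Take $H_1=\mathbb R$, $B_1=B_2=0$, $G=I$, $\beta f\equiv1$, $\theta_s=0$ and $x_1=2$. Let $\alpha_s\in(0,1)$, and fix $n$.

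For $S=I$ the iterates satisfy $x_1>\dots>x_n>1$. By continuity, the same holds for $Sx=(1-\epsilon)x$ with small $\epsilon>0$. Now let $Sx=\chi(x)x$, where $\chi:\mathbb R\to[0,1-\epsilon]$ is continuous, equals $1-\epsilon$ at $x_1,\dots,x_{n-1}$, and vanishes at $x_n$.

This $S$ is continuous and quasi-nonexpansive, and its only fixed point is $0$. The first $n$ iterates are unchanged. Thus (A3) holds with $R=3$, while $|x_n-Sx_n|>1$.

## 6. Conclusion

Under Conditions A and B, we have determined the worst-case orders of both residuals of the constant-stepsize algorithm for every anchoring strength. At $a=1/2$ and $a=1$ they contain powers of $\log n$ that depend on $\beta k/\mu$, and this dependence disappears when $f$ is a gradient. For these weights, neither inertia satisfying (B4) nor the self-adaptive stepsize with constant $\rho_n$ can improve the orders. Upper bounds for the self-adaptive stepsize with general $A$ and $B_1$, and the effect of larger inertial terms, are not settled here.
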